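# Submatrix localization via message passing: a proof by integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In principal submatrix localization, an $n\times n$ symmetric noise matrix has its mean raised by $\mu$ on an unknown $K\times K$ principal block, and the block is to be found. Hajek, Wu and Xu proved that if $\Omega(\sqrt n)\le K\le o(n)$ and $\mu^2K^2/n\to\lambda>1/e$, then message passing locates the block with $o(K)$ errors in time $O(n^2\log n)$. We give a short, self-contained proof of this theorem and of its exact recovery counterpart, for the same algorithms. The enumeration of labeled trees is replaced by one estimate on the derivatives of the messages, from which state evolution follows by integration by parts. The argument also covers subgaussian noise and needs only $K\to\infty$ in place of $K=\Omega(\sqrt n)$.

## 1 Introduction

*Submatrix localization* asks for the support of a block of elevated mean in a noisy matrix. In the symmetric version one observes
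$$W=\mu\,\mathbf 1_{C^*}\mathbf 1_{C^*}^\top+Z,\tag{1}$$
where $\mu>0$, the set $C^*\subset[n]$ has about $K$ elements, and $Z$ is a symmetric matrix independent of $C^*$. The entries $\{Z_{ij}\}_{i\le j}$ are independent, with mean zero and variance one. They satisfy $\mathbb E[e^{sZ_{ij}}]\le e^{\gamma s^2/2}$ for all real $s$, where $\gamma\ge1$ is fixed. Standard Gaussian noise has $\gamma=1$.

An estimator $\widehat C$ achieves *weak recovery* if $|\widehat C\triangle C^*|/K\to0$ in probability, and *exact recovery* if $\mathbb P\{\widehat C=C^*\}\to1$. We work in the regime
$$K\to\infty,\qquad K=o(n),\qquad \frac{\mu^2K^2}{n}\to\lambda\in(0,\infty).\tag{2}$$

Deshpande and Montanari [8] showed that message passing succeeds for $\lambda>1/e$ when $K=\Theta(\sqrt n)$. Hajek, Wu and Xu [9] extended this to $\Omega(\sqrt n)\le K\le o(n)$, first for Gaussian noise and, in the journal version, for subgaussian noise. The main difficulty is to show that the messages are asymptotically Gaussian even though every iteration uses the same matrix. Both papers do so by expanding the messages over labeled trees and counting tuples of trees.

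Our proof never expands the messages. It rests on the fact that a message is sensitive only to the matrix entries that appear in its own update. By the non-backtracking rule, the entry $(\ell,i)$ does not appear in the update of the message from $\ell$ to $i$. Integration by parts therefore treats that entry and that message as if they were independent, and this yields the recursion for the moments of a Gaussian variable.

We prove Theorems 1 and 2 of [9] in this way. The biclustering extension in [9] is not treated.

**Notation.** For $S\subset[n]$, $A_S$ is the principal submatrix of $A$ indexed by $S$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $N$ for a standard normal variable. "With high probability" means with probability tending to one. The Hermite polynomials $H_k$ are normalized so that
$$\mathbb E[H_k(N)H_l(N)]=k!\,\mathbf 1_{\{k=l\}},\qquad \mathbb E[H_k(x+N)]=x^k.\tag{3}$$

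### 1.1 Algorithms and main results

The algorithms in this subsection are those of [9]. Let $A=W/\sqrt n$, and let $f(\cdot,t)$ be a polynomial for each $t\ge0$. Messages and beliefs start at zero and are updated by
$$\theta^{t+1}_{i\to j}=\sum_{\ell\in[n]\setminus\{i,j\}}A_{\ell i}\,f(\theta^t_{\ell\to i},t),\qquad \theta^{t+1}_{i}=\sum_{\ell\in[n]\setminus\{i\}}A_{\ell i}\,f(\theta^t_{\ell\to i},t).\tag{4}$$
The associated *state evolution equations* are $\mu_0=\tau_0=0$ and
$$\mu_{t+1}=\sqrt\lambda\,\mathbb E[f(\mu_t+\sqrt{\tau_t}N,t)],\qquad \tau_{t+1}=\mathbb E[f(\sqrt{\tau_t}N,t)^2].\tag{5}$$

For a degree $d\geq 1$, put $G_d(a)=\sum_{k=0}^d a^k/k!$ and $\widehat\mu_0=0$, and define
$$\widehat\mu_{t+1}=\sqrt{\lambda G_d(\widehat\mu_t^2)},\qquad f_d(x,t)=\frac{1}{\sqrt{G_d(\widehat\mu_t^2)}}\sum_{k=0}^d\frac{\widehat\mu_t^k}{k!}H_k(x).$$
The degree used is
$$d^*(\lambda)=\min\{d\ge1:\lambda_d^*<\lambda\},\qquad\text{where }\ \lambda_d^*=\sup_{a>0}\frac{a}{G_d(a)}.$$
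This agrees with the definition in [9], since $\lambda_1^*=1$ and, for $d\ge2$, the supremum is attained where $G_d(a)=aG_{d-1}(a)$.

**Algorithm 1 (Message passing).** Input: $n,K,\lambda,W$ and parameters $d^*,t^*,s^*$.

1. Compute the beliefs $\theta_i^{t^*}$ from (4) with $f=f_{d^*}$.
2. Set $\widetilde C=\{i:\theta_i^{t^*}\ge\widehat\mu_{t^*}/2\}$.
3. Draw $u^0$ uniformly from the unit sphere of $\mathbb R^{\widetilde C}$ and iterate $u^{s+1}=A_{\widetilde C}u^s/\|A_{\widetilde C}u^s\|$. Set $\widehat u=u^L$, where $L=\lceil s^*\log n\rceil$.
4. Output the set $\widehat C$ of the $K$ indices at which $|\widehat u_i|$ is largest.

We extend vectors in $\mathbb R^{\widetilde C}$ by zero to $[n]$ and break ties in favor of $\widetilde C$. Step 4 then makes sense even if $|\widetilde C|<K$.

**Theorem 1.** *Assume (1) and (2) with $\lambda>1/e$, and suppose $|C^*|/K\to1$ in probability. Given $\eta\in(0,1)$, choose $\epsilon\in(0,1)$ so small that*
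$$\beta\triangleq6\sqrt{\gamma\epsilon\log(25/\epsilon)}\le\sqrt\eta/25.\tag{6}$$
*Then $d^*=d^*(\lambda)$ is finite and $\widehat\mu_t\to\infty$. For any fixed $t^*$ with $\widehat\mu_{t^*}^2\ge8/\epsilon$ and any fixed $s^*\ge1$, Algorithm 1 satisfies $|\widehat C\triangle C^*|\le\eta K$ with high probability. Its running time is $O((d^*t^*+s^*\log n)n^2)$.*

A round of voting reduces the error from $\eta K$ to $o(K)$.

**Algorithm 2 (Message passing plus voting).** Input: as above, together with $\delta\in(0,1)$ such that $1/\delta$ and $n\delta$ are integers.

1. Split $[n]$ uniformly at random into sets $S_1,\dots,S_{1/\delta}$ of equal size.
2. For each $k$, apply Algorithm 1 to $W_{[n]\setminus S_k}$, with $(n,K,\lambda)$ replaced by $((1-\delta)n,\lceil(1-\delta)K\rceil,(1-\delta)\lambda)$. Call the result $\widehat C_k$.
3. For $i\in S_k$, let $r_i=\sum_{j\in\widehat C_k}W_{ij}$. Output the set $C'$ of the $K$ indices at which $r_i$ is largest.

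**Theorem 2.** *Assume (1) and (2) with $|C^*|=K$, and fix $\delta$ with $(1-\delta)\lambda>1/e$. Take $d^*,t^*,s^*$ from Theorem 1, applied to $(1-\delta)\lambda$ and $\eta=\delta$. Then Algorithm 2 runs in time $O(n^2\log n)$, and the following hold.*

1. *(Weak recovery) $|C'\triangle C^*|/K\to0$ in probability.*
2. *(Exact recovery) $C'=C^*$ with high probability, provided that for all large $n$,*
$$(1-2\delta)\mu\sqrt K>\sqrt{2\gamma\log K}+\sqrt{2\gamma\log(n-K)}+\delta.\tag{7}$$

**Remark 1.** Every sufficiently small $\delta$ satisfies (7) if
$$\liminf_{n\to\infty}\frac{\mu\sqrt K}{\sqrt{2\gamma\log K}+\sqrt{2\gamma\log n}}>1.$$
For $\gamma=1$, this condition and (7) are the exact recovery hypotheses of [9, Theorem 2].

### 1.2 Comparison with earlier proofs

**Tree expansions.** The proofs in [8, 9] use the method of Bayati, Lelarge and Montanari [2]. In [9, Lemmas 1–6], the messages are written as sums over trees and compared with an iteration that draws a fresh matrix at each step. Three counting arguments and a conditional central limit theorem then give state evolution. Jones and Pesenti [11] streamline this combinatorics for matrices without a planted signal, through a classification of Fourier diagrams. Sohn and Wein [15] reach the threshold $1/e$ with tree-shaped polynomials, and Kunisky and Mao [14] reach it for planted cliques by counting signed trees. These last two papers analyze other estimators.

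**Analytic methods.** The conditioning technique [3, 4] treats approximate message passing and describes averages over all $n$ coordinates. Here we also need averages over the $o(n)$ coordinates in $C^*$. Chen and Tang [7] compare approximate message passing with a self-avoiding iteration by a combinatorial second moment computation. Bao, Han and Xu [1] obtain entrywise state evolution for centered Gaussian matrices. They use a leave-one-out representation and control its error by integration by parts in a matrix recursion.

The closest precedent for our argument is the work of Chen and Lam [6]. They bound the moments of all partial derivatives of approximate message passing iterates in order to compare general noise with Gaussian noise. Lemmas 2 and 3(a) below are counterparts of their bounds. What we add is Lemma 3(b), which uses the non-backtracking rule to show that the relevant derivatives are small. It comes out of the same induction, and it identifies the limit without reference to any second iteration or matrix.

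**Standard tools.** Formula (10) below is the cumulant expansion of random matrix theory [12]. Deriving Gaussian limits from it is a form of Stein's method; see [10] for Wigner matrices and [5] for a related treatment of local fields in spin glasses. It is also classical that the randomly started power method estimates a norm without any spectral gap [13].

## 2 State evolution by integration by parts

In this section we assume (2), we take $C^*$ to be deterministic with $|C^*|/K\to1$, and we let $f(\cdot,t)$ be arbitrary fixed polynomials. Put $\theta^t_{i\to0}=\theta^t_i$ and $F^t_{i\to j}=f(\theta^t_{i\to j},t)$. Both updates in (4) then read
$$\theta^{t+1}_{i\to j}=\sum_{\ell\in[n]\setminus\{i,j\}}A_{\ell i}F^t_{\ell\to i},\qquad i\in[n],\quad j\in\{0,\dots,n\}\setminus\{i\}.\tag{8}$$
Our goal is the following lemma.

**Lemma 1.** *Fix $t\ge0$ and a polynomial $g$. Then, in $L^2$ and uniformly in $k\in\{0,\dots,n\}$,*
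$$\frac1K\sum_{i\in C^*\setminus\{k\}}g(\theta^t_{i\to k})\to\mathbb E[g(\mu_t+\sqrt{\tau_t}N)],\qquad \frac1n\sum_{i\in[n]\setminus\{k\}}g(\theta^t_{i\to k})\to\mathbb E[g(\sqrt{\tau_t}N)].$$

An *edge* $\ell i$ is an unordered pair of distinct indices. For fixed $t$, the messages are polynomials of bounded degree in the independent variables $A_{\ell i}$, one for each edge. Let $\partial_{\ell i}$ denote the derivative in $A_{\ell i}$. For a multiset $E$ of edges, let $\partial_E$ be the product of the corresponding derivatives, with $\partial_\emptyset$ the identity. Because degrees are bounded, only multisets of bounded size matter.

Write $X\prec h_n$ if $(\mathbb E|X|^p)^{1/p}\le c_ph_n$ for every $p\ge1$. The constant $c_p$ may depend on $t$ and other fixed parameters, but not on $n$ or on the indices and edges involved. By Hölder's inequality, $X\prec h_n$ and $X'\prec h_n'$ imply $XX'\prec h_nh_n'$.

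We have $Z_{\ell i}\prec1$ and $\mu/\sqrt n=O(1/K)$, so $A_{\ell i}\prec K^{-1/2}$. The cumulants of $A_{\ell i}$ are
$$\kappa_1(A_{\ell i})=\frac{\mu}{\sqrt n}\mathbf 1_{\{\ell,i\in C^*\}},\qquad\kappa_2(A_{\ell i})=\frac1n,\qquad\kappa_r(A_{\ell i})=O(n^{-r/2})\quad(r\ge3).\tag{9}$$
In particular, $\sum_{\ell\ne i}|\kappa_r(A_{\ell i})|=O(1)$ for each $r\ge1$.

For any polynomial $P$ in the entries of $A$, we have the integration by parts formula
$$\mathbb E[A_{\ell i}P]=\sum_{r=0}^{\deg P}\frac{\kappa_{r+1}(A_{\ell i})}{r!}\,\mathbb E[\partial_{\ell i}^rP].\tag{10}$$
By linearity and independence, it suffices to check this for $P=A_{\ell i}^m$. To do so, let $\phi(s)=\mathbb E[e^{sA_{\ell i}}]$ and differentiate the identity $\phi'=(\log\phi)'\phi$ a total of $m$ times at zero. For Gaussian noise, only the terms $r=0,1$ are present.

We first show that multiplying by a row of $A$ preserves orders of magnitude.

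**Lemma 2.** *Let $i\in[n]$ and $I\subset[n]\setminus\{i\}$, and let $(U_\ell)_{\ell\in I}$ be polynomials of bounded degree. Suppose $\partial_DU_\ell\prec h_n$ for all $\ell\in I$ and all multisets $D$, possibly empty, of edges containing $i$. Then $\sum_{\ell\in I}A_{\ell i}U_\ell\prec h_n$.*

*Proof.* By scaling, assume $h_n=1$. For $D$ as in the statement, set $R_D=\sum_{\ell\in I}A_{\ell i}\partial_DU_\ell$.

Fix an even $p$. An *$s$-product* is a product of $p$ factors, of which $s$ have the form $R_D$ and the others have the form $\partial_DU_\ell$. Here $D$ and $\ell$ may vary from factor to factor. For $\ell\in I$,
$$\partial_{\ell i}R_D=\partial_DU_\ell+R_{D+\ell i}.$$
Hence $\partial_{\ell i}$ turns an $s$-product into a sum of at most $2p$ terms, each an $s$-product or an $(s-1)$-product.

We show by induction on $s$ that $s$-products have expectation $O(1)$. For $s=0$ this is Hölder's inequality. For $s\ge1$, write the product as $R_DP$. By (10),
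$$\mathbb E[R_DP]=\sum_r\sum_{\ell\in I}\frac{\kappa_{r+1}(A_{\ell i})}{r!}\,\mathbb E\big[\partial_{\ell i}^r(P\,\partial_DU_\ell)\big],$$
where $r$ has bounded range. Since $P\,\partial_DU_\ell$ is an $(s-1)$-product, every expectation on the right is $O(1)$ by induction. By (9), so is the whole sum.

Taking $s=p$ gives $\mathbb E[R_\emptyset^p]=O(1)$ for every even $p$. ∎

The *inputs* of $i\to j$ are the edges $\ell i$ with $\ell\in[n]\setminus\{i,j\}$, that is, the edges displayed in (8). The next lemma is the main step of the paper.

**Lemma 3.** *For each fixed $t\ge0$:*

*(a) $\partial_E\theta^t_{i\to j}\prec1$ for every $E$.*

*(b) $\partial_E\theta^t_{i\to j}\prec K^{-1/2}$ if $E$ is nonempty and contains no input of $i\to j$.*

*(c) $\partial_{\ell i}\theta^{t+1}_{i\to j}-F^t_{\ell\to i}\prec K^{-1/2}$ if $\ell i$ is an input of $i\to j$.*

*Parts (a) and (b) also hold with $F^t_{i\to j}$ in place of $\theta^t_{i\to j}$.*

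*Proof.* Parts (a) and (b) pass from $\theta=\theta^t_{i\to j}$ to any fixed polynomial in $\theta$, and hence to $F^t_{i\to j}$. Indeed, $\partial_E(\theta^m)$ is a sum of boundedly many products $\partial_{E_1}\theta\cdots\partial_{E_m}\theta$ with $E_1+\dots+E_m=E$. In case (b), each such product has a factor to which (b) applies.

Since $\theta^0_{i\to j}=0$, parts (a) and (b) hold at time $0$. Assume they hold at time $t$. Differentiating (8) gives
$$\partial_E\theta^{t+1}_{i\to j}=\sum_{\substack{\ell i\in E\\ \text{input of }i\to j}}\partial_{E-\ell i}F^t_{\ell\to i}+R_E,\qquad R_E=\sum_{\ell\in[n]\setminus\{i,j\}}A_{\ell i}\,\partial_EF^t_{\ell\to i},$$
where the first sum counts edges with multiplicity. That sum has at most $|E|$ terms, so it is $\prec1$. It is empty in case (b), and it equals $F^t_{\ell\to i}$ in case (c). Moreover, $R_\emptyset\prec1$ by (a) and Lemma 2. To obtain (c), together with (a) and (b) at time $t+1$, it remains to show that
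$$R_E\prec K^{-1/2}\qquad\text{whenever }E\ne\emptyset.$$

Split the sum $R_E$ into two parts.

- At most $2|E|$ indices $\ell$ lie on an edge of $E$. Each contributes a term $\prec K^{-1/2}$, by (a) and the bound $A_{\ell i}\prec K^{-1/2}$.
- Let $\ell$ be any other index, and let $D$ be a multiset of edges containing $i$. The only edge of $D+E$ that can contain $\ell$ is $\ell i$, and *this edge is not an input of $\ell\to i$*. Thus (b) gives $\partial_D\partial_EF^t_{\ell\to i}\prec K^{-1/2}$. By Lemma 2 with $U_\ell=\partial_EF^t_{\ell\to i}$, the sum over these indices is $\prec K^{-1/2}$. ∎

*Proof of Lemma 1.* Let $Y_i^t\sim\mathcal N(\mu_t\mathbf 1_{\{i\in C^*\}},\tau_t)$. Along with the lemma, we prove that for fixed integers $a,b\ge0$,
$$\mathbb E\big[(\theta^t_{i\to k})^a(\theta^t_{j\to k})^b\big]=\mathbb E[(Y_i^t)^a]\,\mathbb E[(Y_j^t)^b]+o(1),\tag{11}$$
uniformly over distinct $i,j\in[n]$ and $k\in\{0,\dots,n\}\setminus\{i,j\}$. At $t=0$ all these variables vanish, so (11) holds. Two implications complete the induction.

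*From (11) at time $t$ to the lemma at time $t$.* The variables $g(\theta^t_{i\to k})-\mathbb E[g(Y_i^t)]$ are $\prec1$ by Lemma 3(a). By (11), the product of two of them with different $i$ has expectation $o(1)$. Their sum over any $m$ indices therefore has second moment at most $O(m)+m^2\,o(1)$. Apply this to $C^*\setminus\{k\}$ and to $[n]\setminus\{k\}$, and use $K\to\infty$ and $|C^*|=(1+o(1))K=o(n)$.

*From the lemma at time $t$ to (11) at time $t+1$.* Abbreviate $X_i=\theta^{t+1}_{i\to k}$, $X_j=\theta^{t+1}_{j\to k}$ and $F_\ell=F^t_{\ell\to i}$. Expand one factor $X_i$ by (8) and apply (10):
$$\mathbb E[X_i^{a+1}X_j^b]=\sum_r\sum_{\ell\in[n]\setminus\{i,k\}}\frac{\kappa_{r+1}(A_{\ell i})}{r!}\,\mathbb E\big[\partial^r_{\ell i}(F_\ell X_i^aX_j^b)\big].$$
The expectations on the right are $O(1)$ by Lemma 3(a). By (9), the terms with $r\ge2$ contribute $O(n^{-1/2})$ in total, and adding or removing one value of $\ell$ changes the sum by $O(1/K)$.

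Now consider $r=1$ and $\ell\notin\{i,j,k\}$. The edge $\ell i$ is an input of $i\to k$, but not of $\ell\to i$ or of $j\to k$. By Lemma 3(b) and (c), each of $\partial_{\ell i}F_\ell$, $\partial_{\ell i}X_j$ and $\partial_{\ell i}X_i-F_\ell$ is $\prec K^{-1/2}$. The product rule then gives
$$\mathbb E[X_i^{a+1}X_j^b]=\mathbb E[MX_i^aX_j^b]+a\,\mathbb E[VX_i^{a-1}X_j^b]+O(K^{-1/2}),$$
where the second term is absent if $a=0$, and
$$M=\mathbf 1_{\{i\in C^*\}}\frac{\mu}{\sqrt n}\sum_{\ell\in C^*\setminus\{i\}}F_\ell,\qquad V=\frac1n\sum_{\ell\in[n]\setminus\{i\}}F_\ell^2.$$
By the lemma at time $t$ and (5), both $M-\mu_{t+1}\mathbf 1_{\{i\in C^*\}}$ and $V-\tau_{t+1}$ tend to zero in $L^2$, uniformly in $i$. By the Cauchy–Schwarz inequality,
$$\mathbb E[X_i^{a+1}X_j^b]=\mu_{t+1}\mathbf 1_{\{i\in C^*\}}\,\mathbb E[X_i^aX_j^b]+a\,\tau_{t+1}\,\mathbb E[X_i^{a-1}X_j^b]+o(1).$$
The numbers $\mathbb E[(Y_i^{t+1})^a]\,\mathbb E[(Y_j^{t+1})^b]$ satisfy this recursion with no error term. The same is true with the roles of $i$ and $j$ exchanged. So (11) at time $t+1$ follows by induction on $a+b$. ∎

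**Remark 2.** Only second moments of the beliefs are needed below, but the distributional statement [9, Lemma 1] also follows. Suppose $\tau_t>0$. By (11) and the method of moments, any two beliefs are asymptotically independent Gaussians. By Chebyshev's inequality, the empirical distribution functions on $C^*$ and on its complement converge in probability at each point. The convergence is uniform because the limits are continuous. In particular, $|\widetilde C|/n$ has a positive limit, so $|\widetilde C|\ge K$ with high probability.

## 3 Correctness of the algorithms

We first solve the state evolution equations for $f_d$, as in [9].

**Lemma 4.** *If $f=f_d$, then $\mu_t=\widehat\mu_t$ and $\tau_t=1$ for all $t\ge1$. If $\lambda>1/e$, then $d^*(\lambda)$ is finite, and $\widehat\mu_t\to\infty$ for $d=d^*(\lambda)$.*

*Proof.* By (3), $\mathbb E[f_d(N,t)^2]=1$ and $\mathbb E[f_d(\widehat\mu_t+N,t)]=\sqrt{G_d(\widehat\mu_t^2)}$. Since $f_d(\cdot,0)\equiv1$, the first claim follows from (5) by induction.

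For $d\ge2$ and $a\ge6$, we have $a/G_d(a)\le2/a<1/e$. On $[0,6]$, the ratio $a/G_d(a)$ converges uniformly to $ae^{-a}\le1/e$ as $d\to\infty$. Hence $\lambda_d^*<\lambda$ for large $d$. Whenever $\lambda_d^*<\lambda$, the relations $\widehat\mu_1^2=\lambda$ and $\widehat\mu_{t+1}^2\ge(\lambda/\lambda_d^*)\widehat\mu_t^2$ give geometric growth. ∎

The next two lemmas use the assumptions and parameters of Theorem 1, with $C^*$ deterministic. Note that (6) implies $\epsilon\le\beta^2\le1/625$.

**Lemma 5.** *With high probability, $|C^*\setminus\widetilde C|\le\epsilon K$ and $|\widetilde C|\le\epsilon n$.*

*Proof.* Write $t=t^*$. The definition of $\widetilde C$ gives
$$\frac{|C^*\setminus\widetilde C|}{K}\le\frac{4}{\widehat\mu_t^2}\cdot\frac1K\sum_{i\in C^*}(\theta_i^t-\widehat\mu_t)^2,\qquad\frac{|\widetilde C|}{n}\le\frac4{\widehat\mu_t^2}\cdot\frac1n\sum_{i\in[n]}(\theta_i^t)^2.$$
By Lemmas 1 and 4, both right-hand sides converge in probability to $4/\widehat\mu_t^2\le\epsilon/2$. ∎

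Since $\widetilde C$ depends on the noise, the cleanup step needs a bound valid for all small sets at once. A routine union bound, given in Appendix A, shows that with high probability
$$\|Z_S\|\le\beta\sqrt n\qquad\text{for all }S\subset[n]\text{ with }|S|\le\epsilon n.\tag{12}$$

**Lemma 6.** *With high probability, $|\widehat C\triangle C^*|\le\eta K$.*

*Proof.* Condition on a matrix $A$ for which (12) and the conclusion of Lemma 5 hold. Let $B=\widetilde C\cap C^*$ and $v=\mathbf 1_B/\sqrt{|B|}$. Then $\big|K-|B|\big|\le(\epsilon+o(1))K$, and
$$\widetilde A\triangleq A_{\widetilde C}=\frac{\mu|B|}{\sqrt n}\,vv^\top+\frac{Z_{\widetilde C}}{\sqrt n}.\tag{13}$$
In particular, $\|\widetilde A\|\ge(1-\epsilon)\sqrt\lambda-\beta-o(1)>1/2$ for large $n$.

Let $w$ be a unit eigenvector of $\widetilde A$ with eigenvalue $\pm\|\widetilde A\|$. Write $u^0=z/\|z\|$, where $z$ is a standard normal vector. With probability at least $1-n^{-1/4}-n^{-1/2}$, we have $|\langle z,w\rangle|\ge n^{-1/4}$ and $\|z\|\le n^{3/4}$. We work on this event, on which $|\langle u^0,w\rangle|\ge1/n$.

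The numbers $\rho_s=\|\widetilde Au^s\|$ are nondecreasing, because
$$\rho_s=\langle u^{s+1},\widetilde Au^s\rangle=\langle\widetilde Au^{s+1},u^s\rangle\le\rho_{s+1}.$$
Therefore
$$\rho_{L-1}^L\ge\rho_0\cdots\rho_{L-1}=\|\widetilde A^Lu^0\|\ge\|\widetilde A\|^L/n.$$
Since $L\ge\log n$, we get $\rho_{L-1}\ge\|\widetilde A\|/e>1/6$. Substituting (13) into $\widehat u=\widetilde Au^{L-1}/\rho_{L-1}$ yields
$$\widehat u=\alpha v+y,\qquad\text{with }\ \|y\|\le6\beta\ \text{ and }\ |\alpha|\ge1-6\beta\ge\tfrac12.$$

Let $q=\min\{|B\setminus\widehat C|,|\widehat C\setminus B|\}$. Form $q$ disjoint pairs $(i,j)$ with $i\in B\setminus\widehat C$ and $j\in\widehat C\setminus B$. In each pair,
$$|y_j|=|\widehat u_j|\ge|\widehat u_i|\ge\frac1{2\sqrt{|B|}}-|y_i|,$$
so $y_i^2+y_j^2\ge1/(8|B|)$. Summing over the pairs gives $q\le288\beta^2|B|$. Finally,
$$|\widehat C\triangle C^*|\le|\widehat C\triangle B|+\epsilon K=2q+\big|K-|B|\big|+\epsilon K\le(578\beta^2+o(1))K.$$
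By (6), this is at most $\eta K$ for large $n$. ∎

*Proof of Theorem 1.* Lemmas 4 and 6 give the recovery guarantee for deterministic $C^*$. For random $C^*$, choose $\delta_n\to0$ such that $\big||C^*|-K\big|\le\delta_nK$ with high probability. For each $n$, take the set in this size range for which the algorithm is most likely to fail. Lemma 6, applied to this sequence of sets, shows that the largest failure probability tends to zero. Since $C^*$ is independent of $Z$, the guarantee follows.

One round of message passing costs $O(d^*n^2)$: compute the beliefs first, and then use $\theta^{t+1}_{i\to j}=\theta_i^{t+1}-A_{ji}F^t_{j\to i}$. One step of the power method costs $O(n^2)$. ∎

*Proof of Theorem 2.* The size of $C^*\setminus S_k$ is hypergeometric, with mean $(1-\delta)K$ and variance at most $K$. Theorem 1 therefore applies to each of the $1/\delta$ calls. This gives the running time, and it shows that with high probability
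$$|\widehat C_k\cap C^*|\ge(1-\delta)^2K\qquad\text{for all }k.$$
For $i\in S_k$, let $\zeta_i=\sum_{j\in\widehat C_k}Z_{ij}$. On the event above,
$$r_i\ge(1-\delta)^2\mu K+\zeta_i\quad(i\in C^*),\qquad r_i=\zeta_i\quad(i\notin C^*).\tag{14}$$
Given the partition, $\widehat C_k$ is independent of the rows of $Z$ indexed by $S_k$, and $|\widehat C_k|\le K$. Hence, unconditionally and for either sign,
$$\mathbb P\{\pm\zeta_i\ge x\}\le e^{-x^2/(2\gamma K)},\qquad x\ge0.\tag{15}$$

(Weak recovery) Let $T=\{i:|\zeta_i|\ge\mu K/8\}$. Since $\mu^2K=(\lambda+o(1))n/K$ and $n/K\to\infty$, (15) gives
$$\frac{\mathbb E|T|}{K}\le\frac{2n}{K}\,e^{-\mu^2K/(128\gamma)}\to0.$$
The sets $C^*\setminus C'$ and $C'\setminus C^*$ have equal size, so we can match them in pairs $(i,j)$. Since $\delta\le1/2$, (14) gives $\zeta_j=r_j\ge r_i\ge\mu K/4+\zeta_i$ for each pair. Thus every pair meets $T$, and $|C'\triangle C^*|\le2|T|$ with high probability. Markov's inequality finishes this part.

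(Exact recovery) Put $x_m=\sqrt K\,(\sqrt{2\gamma\log m}+\delta/2)$, so that $m\,e^{-x_m^2/(2\gamma K)}\to0$ as $m\to\infty$. The bound (15) also holds given $C^*$. By a union bound, with high probability $\zeta_i>-x_K$ for all $i\in C^*$ and $\zeta_j<x_{n-K}$ for all $j\notin C^*$. Condition (7) implies $(1-\delta)^2\mu K>x_K+x_{n-K}$. By (14), every index in $C^*$ then has a larger vote than every index outside it. ∎

**Remark 3.** The algorithms may also be run with $\mu^2K^2/n$ in place of its limit $\lambda$, keeping $d^*,t^*,s^*$ fixed. Then $\widehat\mu_t$ and the coefficients of $f$ depend on $n$ and converge. The proofs are unaffected. Lemma 3 uses only that the coefficients are bounded, and replacing them by their limits changes $M$ and $V$ by $o(1)$ in $L^2$.

**Remark 4.** The outline of this section, including the union bound over small sets and the use of withheld rows, is that of [8, 9]. Two steps are lighter. Lemma 5 uses second moments instead of convergence in distribution. Lemma 6 reads the estimate off the last multiplication by $\widetilde A$, so it needs neither convergence to an eigenvector nor the Davis–Kahan theorem.

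## Appendix A. Norms of small submatrices

We prove (12). It suffices to treat sets of size $m=\lfloor\epsilon n\rfloor$. The unit sphere of $\mathbb R^m$ has a $1/4$-net with at most $9^m$ points. For such a net, every symmetric matrix $Q$ satisfies $\|Q\|\le2\max_x|x^\top Qx|$, where $x$ ranges over the net [16, Lemmas 5.2 and 5.4]. Taking one net for each set $S$ gives at most
$$\binom nm9^m\le(25n/m)^m\le(25/\epsilon)^{\epsilon n}$$
unit vectors in total.

For a unit vector $x$, the form $x^\top Zx$ is a linear combination of $\{Z_{ij}\}_{i\le j}$ whose squared coefficients sum to at most $2$. Hence
$$\mathbb P\{|x^\top Zx|>\beta\sqrt n/2\}\le2e^{-\beta^2n/(16\gamma)}=2(25/\epsilon)^{-9\epsilon n/4}.$$
So (12) fails with probability at most $2(25/\epsilon)^{-5\epsilon n/4}$, which tends to zero. ∎
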